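# Latent State Decoding in Block MDPs: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Du et al. (2019), which shows that the algorithm PCID explores a block MDP by alternating regression and clustering. We give a short, self-contained proof for the same algorithm, with the stated sample sizes and a wider range of accuracies. Decoding mistakes act on the regression targets through a diagonally dominant matrix, so they cost only a constant factor in the margin. This observation replaces the original perturbation analysis, and one telescoping sum replaces the analysis of planning. We use the clustering threshold from the original proof, and show that the different value printed in the original statement can fail.

## 1. Introduction

We consider exploration in episodic reinforcement learning (RL) when a few hidden states generate a very large set of observations. Tabular methods (Kearns & Singh, 2002) pay for every distinct observation. Methods based on Bellman rank (Jiang et al., 2017) avoid that cost but are not computationally efficient. Du et al. (2019) proposed PCID, which recovers the hidden states one level at a time by least squares and clustering. Their Theorem 4.1 states that, under a separability condition, polynomially many episodes suffice to reach every state with nearly optimal probability.

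Later work removed separability (Misra et al., 2020), and then the dependence on the hardest-to-reach state (Zhang et al., 2022; Mhammedi et al., 2023; Rohatgi & Foster, 2025). These results concern other algorithms and other oracles, and do not yield the guarantee for PCID. To our knowledge, the original argument is its only published proof.

The difficulty is that the labels of each regression problem come from the imperfect decoder of the previous level. The original proof shows that the resulting targets are close to the ideal ones, by perturbing joint probabilities, then their ratios, and then normalized vectors. But clustering only needs the targets to be far from one another, and this can be read off from a linear identity. The resulting proof is:

*Short and elementary:* It consists of one margin inequality, two routine concentration lemmas and an induction. Hoeffding's bounds are the only outside results used.

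*Of full strength:* It gives the three sample sizes in the original statement. It also relaxes the condition $\epsilon=O\big(\min\{\frac{\mu_{\min}^3\gamma}{M^4K^3H},\frac{\delta\mu_{\min}}{MKH}\}\big)$ to $\epsilon\le\min\{\mu_{\min}/2,\delta\}$.

One correction is necessary. The original statement sets the clustering threshold to $\gamma/(30MK)$, whereas its proof uses $\gamma\mu_{\min}/(30MK)$. Our theorem always covers the second value, and covers the first when $\mu_{\min}\ge 1/(2K)$. For small $\mu_{\min}$ the first value can make the conclusion false (Appendix C).

## 2. Setting and Task Definition

The model and assumptions are those of Du et al. (2019). The probability simplex in $\mathbb R^n$ is $\triangle_n$, and $\|\cdot\|$ is the Euclidean norm. Total variation distance is $\mathrm{TV}(P,P')=\max_B\,(P(B)-P'(B))$. It bounds the difference between the expectations of any $[0,1]$-valued function.

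### 2.1 Block Markov Decision Process

A *block MDP* (BMDP) has a set $\mathcal A$ of $K$ actions and a context space $\mathcal X$. Its latent states are divided into levels $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$, each of size at most $M$. At level $h$ the agent sees only a context $x_h\sim q(\cdot\mid s_h)$. If $h\le H$, it picks an action $a_h$, and the next state $s_{h+1}\in\mathcal S_{h+1}$ is drawn from $p(\cdot\mid s_h,a_h)$.

**Assumption 2.1 (Block structure).** The distributions $q(\cdot\mid s)$ are carried by pairwise disjoint sets $\mathcal X_s$.

### 2.2 Solution Concept: Policy Cover

An $h$-step policy maps the contexts of the first $h$ levels to actions. Let $\mathbb P^\pi(s)$ be the probability that policy $\pi$ visits $s$, and put
$$\mu(s)=\max_\pi\mathbb P^\pi(s),\qquad \mu_{\min}=\min_s\mu(s).$$
Unreachable states are discarded, so $\mu_{\min}>0$.

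**Definition 2.1 (Policy cover).** A set of policies is an *$\epsilon$–policy cover* if, for each $h$ and $s\in\mathcal S_h$, it contains an $(h-1)$-step policy $\pi$ with $\mathbb P^\pi(s)\ge\mu(s)-\epsilon$. The empty policy, which serves level 1, is not counted in its size.

## 3. Embedding Approach

### 3.1 Embeddings and Function Approximation

The learner has a class $\mathcal G$ of maps $\mathcal X\to\triangle_{MK}$. Given pairs $(x_i,\mathbf y_i)$, an *ERM oracle* returns a minimizer of $\sum_i\|\mathbf g(x_i)-\mathbf y_i\|^2$ over $\mathcal G$.

**Assumption 3.1 (Realizability).** For every level $h$ and map $\boldsymbol\phi:\mathcal S_h\to\triangle_{MK}$, some $\mathbf g\in\mathcal G$ equals $\boldsymbol\phi(s)$ almost surely under $q(\cdot\mid s)$, for all $s\in\mathcal S_h$.

Du et al. state their bound for finite $\mathcal G$, but this assumption forces $\mathcal G$ to be infinite when $MK>1$. We therefore use a covering number, as they suggest for infinite classes. With $N_{\rm g}$ the regression sample size, let $\mathcal N$ be the least size of a *net*: a set of maps $\mathcal X\to\triangle_{MK}$ that approximates each member of $\mathcal G$ uniformly within Euclidean distance $1/N_{\rm g}$.

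Always $\mathcal N\le|\mathcal G|$, so nothing is lost. For the standard class of all compositions $\boldsymbol\phi\circ f$, with $f$ in a finite class $\mathcal F$ of $M$-valued decoders, $\mathcal N\le|\mathcal F|(3N_{\rm g})^{M^2K}$.

### 3.2 Backward Probability Vectors and Separability

Index the coordinates of $\mathbb R^{MK}$ by $\mathcal S_{h-1}\times\mathcal A$, padding with zeros, and write $\mathbf e_{(s,a)}$ for the basis vectors. For $t\in\mathcal S_h$, the *backward probability vector* under the uniform distribution is
$$\mathbf b_U(t)=\frac{1}{Z(t)}\sum_{s,a}p(t\mid s,a)\,\mathbf e_{(s,a)},\qquad Z(t)=\sum_{s,a}p(t\mid s,a).$$

**Assumption 3.2 ($\gamma$-Separability).** Distinct states $t,t'$ of the same level satisfy $\|\mathbf b_U(t)-\mathbf b_U(t')\|_1\ge\gamma>0$.

The learner can neither sample $(s,a)$ uniformly nor observe $s$. The next result handles both obstacles together.

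**Theorem 3.1 (Margin with noisy labels).** *Let $\nu$ be a distribution on $\mathcal S_{h-1}\times\mathcal A$ with all masses at least $\rho>0$. Let $f:\mathcal X\to\mathcal S_{h-1}$ satisfy $\mathbb P_{x\sim q(\cdot\mid s)}[f(x)\ne s]\le 1/4$ for every $s\in\mathcal S_{h-1}$. Draw $(s,a,x,t,x')$ from the law*
$$\nu(s,a)\,q(x\mid s)\,p(t\mid s,a)\,q(x'\mid t),$$
*and let $d$ be the marginal of $t$. Put*
$$\mathbf y=\mathbf e_{(f(x),a)},\qquad \mathbf b(t)=\mathbb E[\mathbf y\mid t],\qquad w(t)=Z(t)/d(t).$$
*Then $\mathbb E[\mathbf y\mid x']=\mathbf b(t)$ almost surely, and for all distinct $t,t'\in\mathcal S_h$,*
$$\|\mathbf b(t)-\mathbf b(t')\|_1\ge\frac{\gamma\rho}{4}\,w(t).$$

The decoder $f$ needs only constant accuracy, however small $\gamma$ and $\rho$ are. The factor $w(t)$ is also useful, because it bounds the importance weight $\mu(t)/d(t)$. A state that is undersampled thus has a proportionally larger margin, which pays for the change of distribution.

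## 4. Algorithm for Separable BMDPs

We first recall the algorithm. Write $\hat s_\ell=\hat f_\ell(x_\ell)$ for decoded states. Ties are broken by any fixed rule.

> **Algorithm 1: PCID** (Du et al., 2019). **Input:** $N_{\rm g},N_\phi,N_{\rm p},\tau$.
>
> Start with $\widehat{\mathcal S}_1=\{s_1\}$, $\hat f_1\equiv s_1$, and $\Pi_1$ containing the empty policy. For $h=2,\dots,H+1$:
>
> 1. Let $\eta_h$ follow a uniformly chosen member of $\Pi_{h-1}$ and then choose $a_{h-1}$ uniformly.
> 2. Run $\eta_h$ for $N_{\rm g}$ episodes. Obtain $\hat{\mathbf g}_h$ by calling the oracle on the pairs $(x_h,\mathbf e_{(\hat s_{h-1},a_{h-1})})$.
> 3. Run $\eta_h$ for $N_\phi$ new episodes and form the points $\hat{\mathbf g}_h(x_h)$. While points remain, make one a center and delete all points within $\ell_1$ distance $\tau$ of it. Call the centers $\hat{\boldsymbol\phi}(t)$, $t\in\widehat{\mathcal S}_h$.
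> 4. Set $\hat f_h(x)=\arg\min_t\|\hat{\mathbf g}_h(x)-\hat{\boldsymbol\phi}(t)\|_1$.
> 5. Run $\eta_h$ for $N_{\rm p}$ new episodes. Let $\hat p(\cdot\mid s,a)$ be the empirical law of $\hat s_h$ given $(\hat s_{h-1},a_{h-1})=(s,a)$, or any distribution if that pair never occurs.
> 6. For each target $t\in\widehat{\mathcal S}_h$, set $v(s)=\mathbb 1\{s=t\}$ on $\widehat{\mathcal S}_h$ and compute backwards
> $$Q(s,a)=\sum_{s'}\hat p(s'\mid s,a)\,v(s'),\qquad v(s)=\max_aQ(s,a).$$
> Let $\pi_t$ play $\arg\max_aQ(\hat s_\ell,a)$ at each level $\ell<h$. Set $\Pi_h=(\pi_t)_{t\in\widehat{\mathcal S}_h}$.
>
> **Output:** $\Pi_1\cup\dots\cup\Pi_{H+1}$.

The analysis uses an exploration probability, a radius, a per-step error and a failure probability:
$$\rho=\frac{\mu_{\min}}{2MK},\qquad r=\frac{\gamma\rho}{15},\qquad \kappa=\frac{\epsilon}{11H},\qquad \beta=\frac{\delta}{4H}.$$
We show that the following holds at every level $h$ with high probability.

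**Claim 4.1.** *The clusters can be renamed so that $\widehat{\mathcal S}_h=\mathcal S_h$ and, with $\mathrm{err}(t)=\mathbb P_{x\sim q(\cdot\mid t)}[\hat f_h(x)\ne t]$,*
$$\sum_{t\in\mathcal S_h}\mu(t)\,\mathrm{err}(t)\le\rho\kappa,\tag{D}$$
$$\mathrm{TV}\big(\hat p(\cdot\mid s,a),\,p(\cdot\mid s,a)\big)\le5\kappa\quad\text{for all }(s,a)\in\mathcal S_{h-1}\times\mathcal A,\tag{T}$$
$$\mathbb P^{\pi_t}(t)\ge\mu(t)-\epsilon\quad\text{for all }t\in\mathcal S_h.\tag{C}$$

The induction follows the three stages of the algorithm.

**(1) Regression step** (lines 1–2). The claim at level $h-1$ supplies the hypotheses of Theorem 3.1. So $\hat{\mathbf g}_h$ estimates well-separated targets.

**(2) Clustering step** (lines 3–4). Each target receives one center, and Markov's inequality gives (D).

**(3) Dynamic programming** (lines 5–6). Each state-action pair has probability at least $\rho$, while a decoding mistake has probability at most $\rho\kappa$. This gives (T), and summing over levels gives (C).

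**Theorem 4.1 (Sample complexity of Algorithm 1).** *Suppose Assumptions 2.1, 3.1 and 3.2 hold. Let $0<\delta<1$, $0<\epsilon\le\mu_{\min}/2$ and $r\le\tau\le2Kr$. If*
$$N_\phi\ge\frac1\rho\log\frac M\beta,\qquad N_{\rm p}\ge\frac{2}{\rho\kappa^2}\Big(M+\log\frac{MK}{\beta}\Big),$$
$$N_{\rm g}\ge\frac{18MK}{r^2}\max\Big\{\frac1{\rho\kappa},\frac{4N_\phi}{\beta}\Big\}\log\frac{5\mathcal N}{\beta},$$
*then the output of Algorithm 1 is an $\epsilon$–policy cover of size at most $MH$, except with probability at most $\delta$.*

To recover the theorem of Du et al., take $\tau=r=\gamma\mu_{\min}/(30MK)$ and $\epsilon\le\min\{\mu_{\min}/2,\delta\}$. This contains their range of $\epsilon$, since $\gamma\le2$. For $N_\phi=\tilde\Theta(1/\rho)$ the maximum above is $\tilde O(H/(\rho\epsilon))$, so it suffices to take
$$N_{\rm g}=\tilde\Omega\Big(\frac{M^4K^4H\log\mathcal N}{\epsilon\mu_{\min}^3\gamma^2}\Big),\qquad N_\phi=\tilde\Theta\Big(\frac{MK}{\mu_{\min}}\Big),\qquad N_{\rm p}=\tilde\Omega\Big(\frac{M^2KH^2}{\mu_{\min}\epsilon^2}\Big).$$
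The tildes hide polylogarithmic factors in $M$, $K$, $H$ and $1/\delta$. These are their sample sizes, with $\mathcal N\le|\mathcal G|$ in place of $|\mathcal G|$. Their printed threshold equals $r/\mu_{\min}$, which lies in $[r,2Kr]$ when $\mu_{\min}\ge1/(2K)$.

## A. Comparison with Earlier Analyses

The induction over levels, the bounds on exploration probabilities and the clustering geometry come from Du et al. (2019). So does inequality (2) below, which is their Lemma H.1 and which we reprove in one line. Their Lemma F.1 is a noiseless form of our Theorem 3.1 in which the factor $w(t)$ is discarded. The other main parts change as follows.

| Task | Du et al. (2019) | This paper |
|---|---|---|
| Margin under decoding errors | Three successive perturbation bounds (Lemmas G.2, H.3, H.4) | The matrix inequality (1) |
| Bias of estimated transitions | Entrywise perturbation of ratios (Lemmas G.4, H.3) | One centered random variable |
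| Quality of the policies | A trajectory coupling, a simulation lemma and auxiliary policies (Lemmas G.5, H.2, G.1) | The telescoping sum (6) |

Keeping $w(t)$ is what gives the stated $N_{\rm g}$. Followed literally, their Condition G.2 and Lemma G.4 require decoding error $O(\epsilon\mu_{\min}^2/(M^2H))$. Their Lemma G.2 then makes $N_{\rm g}$ scale with $\mu_{\min}^{-5}$ rather than $\mu_{\min}^{-3}$.

The tools we substitute are known in other settings. Describing label noise by a confusion matrix is standard in classification (Natarajan et al., 2013; Patrini et al., 2017), and (1) is the classical bound for diagonally dominant matrices (Varah, 1975). The sum (6) is the device behind the simulation and performance difference lemmas (Kearns & Singh, 2002; Kakade & Langford, 2002).

The more general BMDP algorithms need other primitives. Feng et al. (2020) assume an oracle that learns a decoder without labels. Misra et al. (2020), Mhammedi et al. (2023) and Rohatgi & Foster (2025) regress on pairs of contexts, and Zhang et al. (2022) solve a min-max problem. PCID regresses on a single context. Under a cryptographic assumption, such regression is insufficient for general BMDPs (Golowich et al., 2024).

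## B. Proofs of Theorem 3.1, Theorem 4.1 and Claim 4.1

### B.1 Proof of Theorem 3.1

The context $x'$ determines $t$, and is independent of $\mathbf y$ given $t$. Hence $\mathbb E[\mathbf y\mid x']=\mathbf b(t)$.

Let $T$ be the matrix, indexed by $\mathcal S_{h-1}\times\mathcal A$, whose column $(s,a)$ is $\nu(s,a)\,\mathbb E[\mathbf y\mid s,a]$. Since $\mathbf y$ and $t$ are independent given $(s,a)$, Bayes' rule gives
$$\mathbf b(t)=\frac1{d(t)}\sum_{s,a}p(t\mid s,a)\,\nu(s,a)\,\mathbb E[\mathbf y\mid s,a]=w(t)\,T\,\mathbf b_U(t).$$
In column $(s,a)$, the diagonal entry is at least $\frac34\nu(s,a)$ and the other entries sum to at most $\frac14\nu(s,a)$. By the triangle inequality, every vector $\mathbf z$ satisfies
$$\|T\mathbf z\|_1\ge\sum_{s,a}\Big(\frac34-\frac14\Big)\nu(s,a)\,|z_{s,a}|\ge\frac\rho2\|\mathbf z\|_1.\tag{1}$$

Put $\mathbf u=\mathbf b_U(t)$, $\mathbf u'=\mathbf b_U(t')$ and $\lambda=w(t')/w(t)$. The coordinates of $\mathbf u-\lambda\mathbf u'$ sum to $1-\lambda$, so
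$$\gamma\le\|\mathbf u-\mathbf u'\|_1\le\|\mathbf u-\lambda\mathbf u'\|_1+|1-\lambda|\le2\|\mathbf u-\lambda\mathbf u'\|_1.\tag{2}$$
Now apply (1) and (2) to $\mathbf b(t)-\mathbf b(t')=w(t)\,T(\mathbf u-\lambda\mathbf u')$. ∎

### B.2 Proof of Theorem 4.1 and Claim 4.1

The claim is trivial at level 1. Fix $h\ge2$, condition on all earlier data, and suppose the claim holds below level $h$. We prove it at level $h$ outside four events, each of probability at most $\beta$. Since $4H\beta=\delta$, the theorem then follows from (C) and $|\Pi_h|\le M$. Each batch of episodes is fresh, so objects learned before it are treated as fixed.

Wherever (D) holds, it has two consequences. First, $\mathrm{err}(s)\le\kappa\le1/4$ for each state $s$ of that level, because $\mu(s)\ge\rho$. Second, under any policy or mixture of policies, that level is misdecoded with probability at most $\rho\kappa$.

**Separation of the targets.** Let $\nu$ be the law of $(s_{h-1},a_{h-1})$ under $\eta_h$. By (C) at level $h-1$ and $\epsilon\le\mu_{\min}/2$,
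$$\rho\le\frac{\mu(s)}{2MK}\le\nu(s,a)\le\frac1K.$$
The action $a_{h-1}$ is drawn independently of the past, so the regression data have the law in Theorem 3.1, with $f=\hat f_{h-1}$. We adopt its notation $d,w,\mathbf b$.

No policy visits $(s,a)$ with probability above $\mu(s)$, so $\mu(t)\le\sum_{s,a}\mu(s)\,p(t\mid s,a)\le Z(t)$. Comparing with $d(t)=\sum_{s,a}\nu(s,a)\,p(t\mid s,a)$ gives
$$d(t)\ge\frac{\mu(t)}{2MK}\ge\rho,\qquad \mu(t)\le w(t)\,d(t),\qquad w(t)\ge K.\tag{3}$$
As $\gamma\rho/4>3r$, Theorem 3.1 yields
$$\|\mathbf b(t)-\mathbf b(t')\|_1>3r\,w(t)\qquad\text{for }t\ne t'.\tag{4}$$

**Establishing (D).** Let $R=\|\hat{\mathbf g}_h(x_h)-\mathbf b(s_h)\|_1$ be the residual on a fresh episode of $\eta_h$. By Theorem 3.1 and Assumption 3.1, the conditional mean of the label belongs to $\mathcal G$. Apply Lemma D.1 and $\|\cdot\|_1^2\le MK\|\cdot\|^2$. Except with probability $\beta$,
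$$\frac{\mathbb E[R^2]}{r^2}\le\min\Big\{\rho\kappa,\frac{\beta}{4N_\phi}\Big\}.\tag{5}$$

The clustering sample misses some state with probability at most $Me^{-\rho N_\phi}\le\beta$, by (3). It contains a point with $R>r/2$ with probability at most $4N_\phi\mathbb E[R^2]/r^2\le\beta$. Exclude both events.

Two points from the same state are then within distance $r\le\tau$. By (3) and (4), two points from different states are at distance greater than $3Kr-r\ge\tau$. So each round of line 3 deletes exactly the points of one state, and we name its center after that state. This gives $\widehat{\mathcal S}_h=\mathcal S_h$ and $\|\hat{\boldsymbol\phi}(t)-\mathbf b(t)\|_1\le r/2$.

Suppose a context of $t$ is decoded as $t'\ne t$. Its embedding is within $R+r/2$ of $\hat{\boldsymbol\phi}(t)$, and hence also of the nearest center $\hat{\boldsymbol\phi}(t')$. Therefore $\|\mathbf b(t)-\mathbf b(t')\|_1\le2R+r$, and (4) forces $R>r\,w(t)$, since $w(t)\ge1$. Markov's inequality, (3) and (5) now give
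$$\sum_t\mu(t)\,\mathrm{err}(t)\le\sum_tw(t)\,d(t)\,\frac{\mathbb E[R^2\mid s_h=t]}{r^2w(t)^2}\le\frac{\mathbb E[R^2]}{r^2}\le\rho\kappa.$$

**Establishing (T).** Fix $(s,a)$ and let $E$ be the event $\{\hat s_{h-1}=s,\ a_{h-1}=a\}$ under $\eta_h$. Then $\mathbb P(E)\ge\rho-\rho\kappa\ge\rho/2$. For $B\subseteq\mathcal S_h$, consider
$$Y=\mathbb 1_E\cdot\big(\mathbb 1\{\hat s_h\in B\}-p(B\mid s,a)\big).$$
With true states in place of decoded ones, this variable has mean zero. The replacement changes $Y$ by at most 1. By (D) at levels $h-1$ and $h$, it changes $Y$ with probability at most $2\rho\kappa$. Hence
$$\big|\mathbb P(\hat s_h\in B\mid E)-p(B\mid s,a)\big|=\frac{|\mathbb EY|}{\mathbb P(E)}\le4\kappa.$$
By Lemma D.2, sampling adds at most $\kappa$ in total variation for all pairs $(s,a)$, except with probability $MK\,2^Me^{-N_{\rm p}\rho\kappa^2/2}\le\beta$.

**Establishing (C).** Fix $t\in\mathcal S_h$, and let $v$ and $Q$ be the $[0,1]$-valued functions of line 6. For any policy $\pi$ and level $\ell<h$, (T) gives
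$$\big|\mathbb E^\pi v(s_{\ell+1})-\mathbb E^\pi Q(s_\ell,a_\ell)\big|\le5\kappa.$$
Summing over $\ell$ and using $\mathbb E^\pi v(s_h)=\mathbb P^\pi(t)$, we obtain
$$\Big|\,\mathbb P^\pi(t)-v(s_1)+\sum_{\ell<h}\mathbb E^\pi\big[v(s_\ell)-Q(s_\ell,a_\ell)\big]\Big|\le5H\kappa.\tag{6}$$
Each bracket lies in $[0,1]$, so $\mu(t)\le v(s_1)+5H\kappa$. Under $\pi_t$, the bracket vanishes unless level $\ell$ is misdecoded, which has probability at most $\kappa$. Thus
$$\mathbb P^{\pi_t}(t)\ge v(s_1)-6H\kappa\ge\mu(t)-11H\kappa=\mu(t)-\epsilon.\qquad∎$$

## C. Justification of the Clustering Threshold

This section is not used in the proof. It shows why the printed threshold needs correcting.

**Proposition C.1.** *There is a BMDP satisfying all three assumptions, with $M=K=2$, $H=3$ and $\gamma=1$, on which Algorithm 1 with $\tau=\gamma/(30MK)$ fails to return a $0.49$–policy cover with probability tending to one as $N_{\rm g}\to\infty$.*

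*Proof.* Let $m=10^{-3}$ and $\mathcal A=\{0,1\}$. Contexts equal states, and $\mathcal G$ consists of all maps into $\triangle_4$, so $\log\mathcal N=O(\log N_{\rm g})$. The transitions are as follows.

- From $s_1$, action 0 leads to $c$. Action 1 leads to $c'$ with probability $m$ and to $c$ otherwise.
- Under either action, $c$ leads to $t_0$ or $t_1$ with equal probability, and $c'$ leads to $t_1$.
- From $t_i$, action $a$ leads to $z_{(i+a)\bmod2}$.

The margins at levels 2, 3 and 4 are $2/(2-m)$, $4/3$ and $2$. So $\gamma=1$ is valid, and $\tau=1/120$.

Whatever is learned at level 2, under $\eta_3$ the action $a_2$ is independent of $(s_2,s_3)$. The previous state is $c'$ with probability 0 given $t_0$, and with probability at most $2m$ given $t_1$. Hence $\|\mathbf b(t_0)-\mathbf b(t_1)\|_1\le4m<\tau/2$. Both states have probability at least $(1-m)/2$. By Lemma D.1, with probability tending to one their learned embeddings are within $\tau$, and they form a single cluster.

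In that event each policy in $\Pi_4$ plays the same action at $t_0$ and $t_1$. It reaches $z_0$ with probability at most $(1+m)/2$, although $\mu(z_0)=1$. ∎

## D. Concentration Inequalities

We use two bounds of Hoeffding (1963):

- A centered variable $X$ with values in an interval of length $c$ satisfies $\mathbb Ee^X\le e^{c^2/8}$.
- In $k$ independent trials, the frequency of an event exceeds its probability by more than $\kappa$ with probability at most $e^{-2k\kappa^2}$.

Both lemmas below follow standard arguments; see van Erven et al. (2015) and Weissman et al. (2003), respectively.

**Lemma D.1 (Least squares).** *Let $\hat{\mathbf g}$ be the oracle's output on $n=N_{\rm g}$ independent copies of $(x,\mathbf y)\in\mathcal X\times\triangle_{MK}$. Suppose $\mathbb E[\mathbf y\mid x]=\mathbf g^*(x)$ almost surely for some $\mathbf g^*\in\mathcal G$. For $0<\beta<1$, with probability at least $1-\beta$,*
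$$\mathbb E_x\|\hat{\mathbf g}(x)-\mathbf g^*(x)\|^2\le\frac{18}{n}\log\frac{5\mathcal N}{\beta}.$$

*Proof.* Fix $\mathbf g$ in a smallest net and put $\mathbf u=\mathbf g(x)-\mathbf g^*(x)$. The excess loss of $\mathbf g$ over $\mathbf g^*$ on one sample is
$$L=\|\mathbf u\|^2-2\langle\mathbf u,\mathbf y-\mathbf g^*(x)\rangle.$$
The simplex has diameter at most $\sqrt2$. So $\|\mathbf u\|^2\le2$, and given $x$ the inner product is centered with range at most $\sqrt2\|\mathbf u\|$. Therefore
$$\mathbb E[e^{-L/2}\mid x]\le e^{-\|\mathbf u\|^2/4}\le1-\|\mathbf u\|^2/8.$$
By Markov's inequality, $\mathbb P(\sum_iL_i\le3)\le e^{3/2}\exp(-n\,\mathbb E\|\mathbf u\|^2/8)$. Take a union bound, using $e^{3/2}<5$. With probability at least $1-\beta$, every net element with $\sum_iL_i\le3$ has $\mathbb E\|\mathbf u\|^2\le\frac8n\log\frac{5\mathcal N}\beta$.

The total excess loss of $\hat{\mathbf g}$ is at most 0. Moving to its approximation in the net changes each loss by at most $2\sqrt2/n$, so that element has $\sum_iL_i\le3$. It follows that
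$$\mathbb E\|\hat{\mathbf g}-\mathbf g^*\|^2\le\frac{16}n\log\frac{5\mathcal N}\beta+\frac2{n^2}\le\frac{18}n\log\frac{5\mathcal N}\beta.\qquad∎$$

**Lemma D.2 (Conditional frequencies).** *Let $E$ be an event of positive probability, let $X$ take at most $M$ values, and let $0<\kappa\le1/2$. After $n$ independent trials, the empirical law of $X$ given $E$ is within total variation $\kappa$ of the true conditional law, except with probability at most $2^Me^{-n\mathbb P(E)\kappa^2}$.*

*Proof.* Given that $E$ occurs $k$ times, a union bound over sets of values bounds the failure probability by $2^Me^{-2k\kappa^2}$. This also holds for $k=0$. Since $k$ is binomial and $1-e^{-2\kappa^2}\ge\kappa^2$,
$$\mathbb Ee^{-2k\kappa^2}=\big(1-\mathbb P(E)(1-e^{-2\kappa^2})\big)^n\le e^{-n\mathbb P(E)\kappa^2}.\qquad∎$$
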